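\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{Remark}{\bf Remark}[section]
\newtheorem{Theorem}{\bf Theorem}[section]
\newtheorem{Lemma}{\bf Lemma}[section]
\newtheorem{Proposition}{\bf Proposition}[section]
\newtheorem{Assumption}{\bf Assumption}[section]
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\Sgn}{Sgn}

\begin{document}

\title{Fixed-time Synchronization of Uncertain Euler-Lagrange Systems over Uniformly Jointly Connected Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask Euler-Lagrange agents, whose models are unknown but obey known bounds, to reproduce the output of an arbitrary linear leader exactly after a time that does not depend on the initial conditions. Dong and Chen achieved this on a static digraph, with an observer gain computed from the graph. We achieve it on every uniformly jointly connected directed network, which may be disconnected at all times, by one time-invariant law whose design uses no information about the network. The law combines a discontinuous state feedback with a continuous observer in which each agent weighs the individual messages of its neighbors by a scalar age. No state has to be initialized. The result is sharp for switching networks with a dwell time and with nonzero weights bounded away from zero, when the leader's output matrix is nonzero and the settling time is uniform in the initial instant. In that case the connectivity condition is necessary, and the infimum of the settling times of all distributed laws is the flooding time of the network, which our law approaches as its two gains grow. We also show that no time-invariant observer that stores only the estimate converges in fixed time on all these networks.
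\end{abstract}

\section{Introduction}

A system is fixed-time stable if it is stable and reaches its equilibrium within a time that is the same for all initial states \cite{polyakov2011}. In cooperative control this property gives a deadline after which the agents move as one. Fixed-time leader-following protocols are available for double integrators \cite{zuo2015}, integrator chains \cite{zuo2018} and heterogeneous nonlinear agents \cite{du2020}. For uncertain Euler-Lagrange agents, Dong and Chen \cite{dong2022} solved the problem by a distributed observer followed by a robust tracking controller. Their theorem requires a static digraph with a spanning tree, an observer gain above a threshold computed from the whole graph, and knowledge of the leader's matrices at every follower. Later, \cite{wang2025} obtained finite-time formation tracking of an uncertain leader under an excitation condition.

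When links come and go, the usual hypothesis is joint connectivity: only the union of the graphs over each time window has to be connected. Asymptotic synchronization of uncertain Euler-Lagrange agents over such switching networks was established in \cite{cai2016,lu2022,lin2025}. Recently, \cite{chen2026} constructed an exponentially convergent observer for an unstable leader, provided that the follower graphs are undirected and the instability stays below a network-dependent bound. Exact convergence is more delicate. The finite-time protocol of \cite{cao2014} needs a spanning tree in every active graph, and \cite{wang2010} gave a jointly connected network on which a standard finite-time protocol no longer converges in finite time. Conditions for finite-time and fixed-time agreement under switching among disconnected digraphs were given in \cite{gomez2018}, for first-order agents without a dynamic leader.

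The closest idea to ours comes from discrete-time estimation. Mitra, Richards, Bagchi and Sundaram \cite{mitra2020} attach a freshness index to every estimate and let a node overwrite its estimate by a fresher one. Starting from prescribed indices, they obtain convergence in finitely many steps on jointly strongly connected graphs, even when the measurements are spread over the nodes. We borrow their rule of listening only to fresher neighbors. A differential equation, however, cannot overwrite. A short contact moves an estimate only part of the way, so an agent may look fresh while it is still wrong, and may then spoil an agent that was already right.

This paper overcomes that difficulty by coupling the estimates to a continuous age variable. The coupling keeps each error below a barrier that depends on the agent's age and falls from infinity to zero (Lemma~\ref{barrier}). It leads to three improvements on the main theorem of \cite{dong2022}. First, fixed-time synchronization holds on every uniformly jointly connected digraph, for every linear leader and all positive gains (Theorem~\ref{main}). No dwell time, common clock, reset or initialization is needed, and the followers receive the leader's matrices through the network, as in \cite{cai2016}. Second, consider switching networks with a dwell time and nonzero weights bounded away from zero, a nonzero output matrix, and settling times uniform in the initial instant. Then the connectivity condition is necessary, and our law comes arbitrarily close to the best settling time of any distributed law (Theorem~\ref{optimal}). Third, no observer of the form considered in \cite{dong2022} works on all jointly connected networks, whereas one more scalar state suffices when the leader's matrices are known (Proposition~\ref{order}). The price is that an agent uses the messages of its neighbors one by one, while in \cite{dong2022} it uses only their weighted sum. As in \cite{dong2022}, each agent measures its own position and velocity and knows bounds on its model, and the torque is discontinuous.

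We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm, and use the same symbols for the induced matrix norms. For real $y$, $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$. The map $\sig^a(y)=|y|^a\operatorname{sign}(y)$ acts on vectors entry by entry. The set $\Sgn(y)$ is $\{y/\|y\|\}$ for $y\ne0$ and the closed unit ball for $y=0$. Differential relations hold for almost all $t$.

\section{Problem Formulation}

The followers are described by
\begin{equation}\label{plant}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i+d_i(t),\qquad i=1,\dots,N,
\end{equation}
with position $q_i\in\mathbb R^m$, torque $\tau_i\in\mathbb R^m$ and a measurable disturbance $d_i$. The functions $M_i=M_i^T$, $C_i$, $G_i$ are continuous and unknown. We only know positive constants such that, for all arguments,
\begin{equation}\label{bounds}
k_{\underline m}I\le M_i\le k_{\overline m}I,\qquad \|C_i\|\le k_c\|\dot q_i\|,\qquad \|G_i\|\le k_g,\qquad \|d_i\|\le k_d,
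\end{equation}
where the first two inequalities compare quadratic forms. Apart from $d_i$, these are the hypotheses of \cite{dong2022}. The leader, agent $0$, is
\begin{equation}\label{leader}
\dot\eta_0=S\eta_0,\qquad q_0=E\eta_0,
\end{equation}
with arbitrary $S\in\mathbb R^{n\times n}$ and $E\in\mathbb R^{m\times n}$. The vector of all entries of $S$ and $E$ is denoted by $\Theta_0$.

The network is given by measurable, locally bounded weights $a_{ij}(t)\ge0$ for $1\le i\le N$, $0\le j\le N$ and $t\ge0$, with $a_{ii}=0$. The edge $j\to i$ is present when $a_{ij}(t)>0$, and $\mathcal N_i(t)=\{j:a_{ij}(t)>0\}$. We speak of a \emph{switching network} with parameters $h,\underline a>0$ if $[0,\infty)$ splits into consecutive intervals of length at least $h$ on which all weights are constant, and every nonzero weight is at least $\underline a$.

Let $\xi_i$ be the finite-dimensional state of the $i$th controller, $\chi_i=(q_i,\dot q_i,\xi_i)$ and $\chi_0=(\eta_0,\Theta_0)$. Since we shall prove lower bounds, we allow the wide class of distributed laws
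\begin{equation}\label{class}
(\tau_i,\dot\xi_i)\in\mathcal F_i\big(t,\chi_i,\{(j,a_{ij}(t),\chi_j):j\in\mathcal N_i(t)\}\big).
\end{equation}
With the weights substituted, $\mathcal F_i$ is required to be jointly measurable, locally bounded and upper semicontinuous in the states, with nonempty compact convex values. This covers continuous laws and regularized discontinuous ones. Solutions then exist locally and can be continued as long as they stay bounded \cite{filippov1988}. We do not assume uniqueness, and our statements concern all solutions. Let $x_i$ collect $q_i-q_0$, $\dot q_i-\dot q_0$ and the errors of any estimates of $\eta_0$ and $\Theta_0$ that the $i$th controller carries, and let $x=(x_1,\dots,x_N)$.

{\bf Fixed-time synchronization problem:} Find a law \eqref{class} and a settling time $T^*<\infty$ with the following properties.
\begin{enumerate}
\item[(P1)] For every $t_0\ge0$ and all values of $\eta_0,\chi_1,\dots,\chi_N$ at $t_0$, every maximal solution is defined on $[t_0,\infty)$ and satisfies $x(t)=0$ for $t\ge t_0+T^*$.
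\item[(P2)] For all $\epsilon,\varrho>0$ there is $\epsilon'>0$, independent of $t_0$, such that $\|x(t_0)\|\le\epsilon'$ and $\|\eta_0(t_0)\|\le\varrho$ imply $\|x(t)\|\le\epsilon$ for all $t\ge t_0$.
\end{enumerate}

We use uniform joint connectivity in the integral form of \cite{moreau2004}.

\begin{Assumption}\label{ujc}
There are $T,\delta>0$ such that, for every $t\ge0$, the edges $j\to i$ with $\int_t^{t+T}a_{ij}\ge\delta$ contain a spanning tree of $\{0,\dots,N\}$ rooted at $0$.
\end{Assumption}

The speed of a network is measured by its time-respecting paths, or journeys \cite{casteigts2012}. For $\delta\ge0$, a \emph{$\delta$-journey to $i$ in $[t',t'']$} consists of distinct nodes $0=i_0,i_1,\dots,i_\ell=i$ and times $t'\le u_0\le\dots\le u_\ell\le t''$ such that each integral
\[
\int_{u_{k-1}}^{u_k}a_{i_ki_{k-1}}(t)\,dt,\qquad k=1,\dots,\ell,
\]
is positive and at least $\delta$. Let $D_\delta\in[0,\infty]$ be the infimum of all $T>0$ such that every follower has a $\delta$-journey in $[t,t+T]$ for every $t\ge0$. We call $D_0$ the \emph{flooding time}.

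\begin{Remark}
A static digraph with a spanning tree rooted at $0$, which is the setting of \cite{dong2022}, satisfies Assumption~\ref{ujc} and has $D_0=0$. It is a switching network for every $h>0$.
\end{Remark}

Two elementary lemmas will be needed.

\begin{Lemma}\label{graph}
(i) Assumption~\ref{ujc} implies $D_\delta\le NT$. Conversely, the assumption holds if $D_\delta<\infty$ for some $\delta>0$.
(ii) On a switching network, $D_\delta\le D_0+2N\delta/\underline a$ for $0<\delta\le\underline ah/N$.
\end{Lemma}

\begin{Proof}
(i) Take $N$ consecutive windows of length $T$. Consider the set formed by the leader and the followers reached by a $\delta$-journey within the first $k$ windows. If it misses a node, the spanning tree of the next window has an edge leaving it, so the set grows. Hence $D_\delta\le NT$. For the converse, take any $T>D_\delta$.

(ii) Let $D_0<T<\infty$, $b=N\delta/\underline a\le h$ and $t\ge0$. Take a $0$-journey to $i$ in $[t+b,t+b+T]$. Its $k$th edge is present at some time in $(u_{k-1},u_k)$. Let $J_k$ be the interval of constancy containing that time, intersected with $[t,t+T+2b]$. Then $J_k$ has length at least $b$, and it either equals or precedes $J_{k+1}$. Cut $J_k$ into $N$ equal parts and assign the $k$th part to the $k$th edge. The assigned parts follow one another in time, and on each the weight has integral at least $\underline ab/N=\delta$. This gives a $\delta$-journey in $[t,t+T+2b]$.
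\end{Proof}

\begin{Lemma}\label{max}
The maximum $z$ of finitely many locally absolutely continuous functions $z_k$ is locally absolutely continuous. For almost all $t$, $\dot z(t)=\dot z_k(t)$ for every $k$ with $z_k(t)=z(t)$.
\end{Lemma}

\begin{Proof}
The maximum is a Lipschitz function of its arguments. Almost everywhere all the functions are differentiable, and $z-z_k\ge0$ has a minimum wherever it vanishes.
\end{Proof}

\section{Distributed Observer Design}

Follower $i$ keeps an age $r_i\in\mathbb R$, an estimate $\Theta_i$ of $\Theta_0$, which we also read as a pair of matrices $(S_i,E_i)$, and an estimate $\eta_i$ of $\eta_0$. The age of the leader is $r_0=0$. For a gain $c>0$, the observer is
\begin{subequations}\label{obs}
\begin{align}
\dot r_i&=c\Big(1+(r_i)_-^2-\sum_{j=0}^Na_{ij}\Delta_{ij}^2\Big),\label{obsr}\\
\dot\Theta_i&=-c\sum_{j=0}^Nw_{ij}\,\psi(\Theta_i-\Theta_j),\label{obsT}\\
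\dot\eta_i&=S_i\eta_i-c\,g(S_i,r_i)\sum_{j=0}^Nw_{ij}\,\psi(\eta_i-\eta_j),\label{obse}
\end{align}
\end{subequations}
where
\begin{align*}
\Delta_{ij}&=(r_i-r_j)_+,& w_{ij}&=4a_{ij}\big(\Delta_{ij}^{1/2}+\Delta_{ij}^2\big),\\
\psi(y)&=\sig^{1/2}(y)+\sig^{3/2}(y),& g(A,r)&=\exp\Big(\frac{\|A\|_\infty(1+r)}{2c}\Big).
\end{align*}
The right-hand side is continuous in the states and does not involve the plants. An agent listens only to younger neighbors, and the factor $g$ offsets the growth of an old error under the leader's dynamics.

For the analysis, put $t_1=t_0+2/c$ and introduce the time stamps
\[
s_i(t)=t-r_i(t)/c,\qquad i=0,\dots,N.
\]
The agents do not have access to $s_i$.

\begin{Lemma}\label{age}
Every maximal solution of \eqref{obsr} is defined on $[t_0,\infty)$. On $[t_1,\infty)$ we have $r_i\ge0$ and
\begin{equation}\label{sdot}
\dot s_i=\sum_{j=0}^Na_{ij}\Delta_{ij}^2=c^2\sum_{j=0}^Na_{ij}(s_j-s_i)_+^2\ge0,\qquad i=1,\dots,N.
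\end{equation}
If $\delta>0$, $t'\ge t_1$, and there is a $\delta$-journey to $i$ in $[t',t'']$, then
\begin{equation}\label{sbound}
s_i(t)\ge t'-\frac{N}{c^2\delta},\qquad t\ge t''.
\end{equation}
\end{Lemma}

\begin{Proof}
Let $\underline r=\min_{0\le j\le N}r_j\le0$. When $\underline r<0$, a minimizing index $i$ is a follower with $\Delta_{ij}=0$ for all $j$. By Lemma~\ref{max}, $\dot{\underline r}=c(1+\underline r^2)$ at almost all such times. Thus $\underline r$ is nondecreasing, and $\arctan\underline r$ grows at rate $c$ until it vanishes, which takes less than $\pi/(2c)<2/c$. The bounds $r_i\ge\underline r(t_0)$ and $\dot r_i\le c(1+\underline r(t_0)^2)$ exclude finite escape. Equation \eqref{sdot} now follows from \eqref{obsr}.

Suppose that $u\ge t_1$, $s_j(u)\ge s$ and $\int_u^{u'}a_{ij}\ge\delta$, and let $y=s-s_i$. If $y(u')>0$, monotonicity gives $s_j-s_i\ge y>0$ on $[u,u']$. There $\frac{d}{dt}(1/y)\ge c^2a_{ij}$ by \eqref{sdot}, so $y(u')\le1/(c^2\delta)$. In all cases, therefore, $s_i(u')\ge s-1/(c^2\delta)$. Apply this to the at most $N$ edges of the journey, starting from $s_0(u_0)=u_0\ge t'$, to obtain \eqref{sbound}.
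\end{Proof}

The next lemma is the key step. It shows, without any connectivity hypothesis, that a sufficiently late time stamp certifies an exact estimate.

\begin{Lemma}\label{barrier}
Fix a solution of \eqref{obsr}, a time $t_*\ge t_1$ and a matrix $A\in\mathbb R^{l\times l}$, and put $\theta_i=c(s_i-t_*)$. Let $e_0\equiv0$, and let $e_1,\dots,e_N:[t_*,\infty)\to\mathbb R^l$ be locally absolutely continuous. Suppose that, for each $i\ge1$,
\begin{equation}\label{edot}
\dot e_i=Ae_i-c\,g(A,r_i)\sum_{j=0}^Nw_{ij}\,\psi(e_i-e_j)
\end{equation}
at almost all times at which $\theta_i>0$. Then $e_i(t)=0$ whenever $t\ge t_*$ and $\theta_i(t)\ge1$.
\end{Lemma}

\begin{Proof}
Define
\[
R(\theta)=(1/\theta-1)_+^2,\qquad\theta>0.
\]
This function is continuously differentiable, convex and nonincreasing. It tends to infinity as $\theta\to0$ and vanishes on $[1,\infty)$. For $0<\theta<1$ and $y=1/\theta-1$,
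\[
|R'(\theta)|=2y(1+y)^2\le4(y+y^3)=4\psi(R(\theta)).
\]
Let $\Delta>0$, $\kappa=\min\{\Delta,1\}$ and $\lambda\ge1$. Since $\theta+\Delta\ge(1-\kappa)\theta+\kappa$ and $R(1)=0$, monotonicity and convexity give $R(\theta)-R(\theta+\Delta)\ge\kappa R(\theta)$. Moreover,
\[
\psi(\lambda\kappa R(\theta))\ge\lambda^{1/2}\kappa^{3/2}\psi(R(\theta)),\qquad(\Delta^{1/2}+\Delta^2)\kappa^{3/2}\ge\Delta^2.
\]
Combining these estimates yields, for $0<\theta<1$,
\begin{equation}\label{key}
4(\Delta^{1/2}+\Delta^2)\,\psi\big(\lambda R(\theta)-\lambda R(\theta+\Delta)\big)\ge\lambda^{1/2}|R'(\theta)|\,\Delta^2.
\end{equation}

Now fix a compact interval $[t_*,\bar t\,]$ and a number $L$ that exceeds all $\|e_i\|_\infty$ on it. Let $R_L(\theta)=\min\{R(\theta),L\}$ for $\theta>0$ and $R_L(\theta)=L$ for $\theta\le0$. This function is Lipschitz. With $\mu=\|A\|_\infty$, set
\[
\lambda(t)=\exp(\mu(t-t_*)),\qquad B_i=\lambda R_L(\theta_i),\qquad z=\max_{0\le i\le N}\big(\|e_i\|_\infty-B_i\big)_+.
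\]
Since $\theta_i(t_*)=-r_i(t_*)\le0$, we have $z(t_*)=0$. We claim that $\dot z\le\mu z$ almost everywhere.

By Lemma~\ref{max}, it suffices to consider a time at which $z>0$ and to differentiate an active function $\pm e_{ik}-B_i$, where $e_{ik}$ is an entry of $e_i$. Necessarily $i\ge1$. As $\psi$ is odd, we may take the sign to be $+$. Then $R_L(\theta_i)\le B_i<e_{ik}<L$. Hence $\theta_i>0$, so that \eqref{edot} applies, and $R_L=R$ on a neighborhood of $[\theta_i,\infty)$. From $\|e_i\|_\infty=B_i+z$ and \eqref{sdot},
\[
(Ae_i)_k\le\mu(B_i+z),\qquad\dot B_i=\mu B_i-c\lambda|R'(\theta_i)|\sum_ja_{ij}\Delta_{ij}^2.
\]
If $\Delta_{ij}>0$, then $\theta_j=\theta_i+\Delta_{ij}$, and $e_{jk}\le B_j+z$ gives
\[
e_{ik}-e_{jk}\ge B_i-B_j=\lambda R(\theta_i)-\lambda R(\theta_i+\Delta_{ij}).
\]
Because $\psi$ is increasing, it follows that
\[
\dot z\le\mu z+c\sum_{j:\,\Delta_{ij}>0}a_{ij}\Big[\lambda|R'(\theta_i)|\Delta_{ij}^2-4g(A,r_i)\big(\Delta_{ij}^{1/2}+\Delta_{ij}^2\big)\psi(B_i-B_j)\Big].
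\]
If $\theta_i\ge1$, every bracket is zero. If $\theta_i<1$, then $c(t-t_*)=\theta_i+r_i<1+r_i$, so $g(A,r_i)\ge\lambda^{1/2}$, and every bracket is nonpositive by \eqref{key}. This proves the claim.

Gronwall's inequality gives $z\equiv0$. Thus $\|e_i\|_\infty\le B_i$ on $[t_*,\bar t\,]$, and $B_i=0$ when $\theta_i\ge1$. Since $\bar t$ was arbitrary, the lemma follows.
\end{Proof}

For $\delta>0$, define
\[
T_a(\delta)=\frac4c+\frac{N}{c^2\delta}.
\]

\begin{Lemma}\label{observer}
On any network, every maximal solution of \eqref{leader}, \eqref{obs} is defined on $[t_0,\infty)$ and has the following properties.

(i) The error $\bar\Theta=\max_i\|\Theta_i-\Theta_0\|_\infty$ is nonincreasing, and $\bar\eta=\max_i\|\eta_i-\eta_0\|_\infty$ satisfies
\begin{equation}\label{etabound}
\dot{\bar\eta}\le\big(\|S\|_\infty+n\bar\Theta(t_0)\big)\bar\eta+n\bar\Theta(t_0)\|\eta_0\|_\infty.
\end{equation}

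(ii) If $\delta>0$ and there is a $\delta$-journey to $i$ in $[t_0+T_a(\delta),t'']$, then $\Theta_i(t)=\Theta_0$ and $\eta_i(t)=\eta_0(t)$ for all $t\ge t''$.
\end{Lemma}

\begin{Proof}
Consider an error entry whose modulus is largest among all agents and entries. The coupling terms in \eqref{obsT} or \eqref{obse} cannot increase this modulus. The remaining part of $\dot\eta_i-\dot\eta_0$ is $S_i(\eta_i-\eta_0)+(S_i-S)\eta_0$, and $\|S_i-S\|_\infty\le n\bar\Theta$. Lemma~\ref{max} therefore gives (i). Together with Lemma~\ref{age}, this excludes finite escape.

Apply Lemma~\ref{barrier} with $e_i=\Theta_i-\Theta_0$, $A=0$ and $t_*=t_1$. For every $i$ and $t\ge t_1$, it gives
\begin{equation}\label{first}
s_i(t)\ge t_1+1/c\quad\Longrightarrow\quad\Theta_i(t)=\Theta_0.
\end{equation}
Next take $e_i=\eta_i-\eta_0$, $A=S$ and $t_*=t_1+1/c$. Whenever $\theta_i>0$ for this $t_*$, \eqref{first} shows that $S_i=S$, so \eqref{edot} holds. Lemma~\ref{barrier} now gives $\eta_i(t)=\eta_0(t)$ whenever $t\ge t_*$ and $s_i(t)\ge t_1+2/c$. Under the hypothesis of (ii), \eqref{sbound} yields $s_i(t)\ge t_0+4/c=t_1+2/c$ for all $t\ge t''$, which completes the proof.
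\end{Proof}

\begin{Remark}\label{T1}
If $\delta>0$ and $D_\delta<\infty$, Lemma~\ref{observer} and continuity show that all estimates are exact for $t\ge t_0+T_1^*$, where
\[
T_1^*=D_\delta+T_a(\delta).
\]
For such $t$, \eqref{sbound} also gives $0\le r_i\le cD_\delta+N/(c\delta)$ and $g(S_i,r_i)\le\exp(\|S\|_\infty T_1^*/2)$. So the ages and the factors $g$ are bounded along every solution, eventually by constants independent of the initial state.
\end{Remark}

If the followers know $S$ and $E$, as in \cite{dong2022}, we may set $\Theta_i\equiv\Theta_0$, and the observer has order $n+1$. The additional state cannot be removed. Consider any time-invariant observer that stores only the estimate,
\begin{equation}\label{memoryless}
\dot\eta_i\in\mathcal F_i\big(\eta_i,\{(j,a_{ij}(t),\eta_j):j\in\mathcal N_i(t)\}\big),\qquad\eta_i\in\mathbb R^n,
\end{equation}
with the regularity required in \eqref{class}. It may depend on $S$. Say that it \emph{settles} on a network if, for some $L>0$, every maximal solution is defined on $[t_0,\infty)$ and satisfies $\eta_i(t)=\eta_0(t)$ for all $i$ and $t\ge t_0+L$.

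\begin{Proposition}\label{order}
Let $N=2$ and let $S$ be arbitrary. No observer \eqref{memoryless} settles on all switching networks with weights in $\{0,1\}$ that satisfy Assumption~\ref{ujc}.
\end{Proposition}

\begin{Proof}
Suppose that one does. Let $L$ be a settling time for both static chains $0\to1\to2$ and $0\to2\to1$. Consider also the periodic network in which the single edges
\begin{equation}\label{cycle}
0\to1,\qquad2\to1,\qquad0\to2,\qquad1\to2
\end{equation}
are present in turn, each for a time $L$. It satisfies Assumption~\ref{ujc}.

Call a solution of $\dot\eta=S\eta$ on $\mathbb R$ a free motion. The set of free motions and the inclusions \eqref{memoryless} for a fixed graph are invariant under time shifts. On the periodic network, after settling, each follower reproduces the leader's motion even while it has no neighbor. Hence every free motion solves the inclusion of a follower without neighbors. In the same way, the chain $0\to j\to i$ shows that $\eta_j=\eta_0$ solves the inclusion of follower $j$ on that chain, for every free motion $\eta_0$. Complete this solution by any maximal solution for follower $i$. We find that a follower whose only neighbor is the other follower, moving freely, coincides with that neighbor after time $L$.

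Now take $\eta_0\equiv0$ and a nonzero free motion $\eta^*$ on the periodic network. On $[0,2L]$ follower 2 has no neighbor, and we let $\eta_2=\eta^*$. Follower 1 listens to it on $[L,2L]$, so $\eta_1(2L)=\eta^*(2L)$. On $[2L,4L]$ the roles are exchanged, and $\eta_2(4L)=\eta^*(4L)$. Repeating this gives a solution with $\eta_2(4kL)=\eta^*(4kL)\ne0$ for all $k$, a contradiction.
\end{Proof}

\section{Robust Controller Design}

We dominate the uncertainty by a unit-vector term, as in \cite{galicki2015,dong2022}, and use a vector form of the Lyapunov functions obtained by adding a power integrator \cite{qian2001}. The controller does not use $\dot\eta_i$, which is only measurable here. For $e,v\in\mathbb R^m$, define
\begin{align*}
p(e)&=(1+\|e\|^2)e,&\zeta(e,v)&=\|v\|v+p(e),\\
K(e,v)&=8(1+\|e\|^2+\|v\|^2),&V(e,v)&=\tfrac13\|v\|^3+v^Tp(e)+\|p(e)\|^{3/2}.
\end{align*}
For a gain $\gamma>0$, follower $i$ computes
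\[
\bar q_i=q_i-E_i\eta_i,\qquad\bar v_i=(\dot q_i-E_iS_i\eta_i)/\gamma,\qquad\zeta_i=\zeta(\bar q_i,\bar v_i)
\]
and applies
\begin{equation}\label{law}
\tau_i\in-\rho_i\Sgn(\zeta_i),\qquad
\rho_i=k_{\overline m}\Big(\gamma^2K(\bar q_i,\bar v_i)+\|E_iS_i^2\eta_i\|+\frac{k_c\|\dot q_i\|^2+k_g+k_d}{k_{\underline m}}\Big).
\end{equation}
Together with \eqref{obs}, this is a law of the form \eqref{class}.

\begin{Lemma}\label{lyap}
The function $V$ is continuously differentiable, positive definite and proper. It satisfies $\nabla_vV=\zeta$ and $\|\nabla V\|\le k_0(1+V)$ for some constant $k_0$, and
\begin{equation}\label{decay}
v^T\nabla_eV-K\|\zeta\|\le-\Omega(V),\qquad\Omega(V)=\max\Big\{\frac{V^{2/3}}{15},\frac{V^{10/9}}{55}\Big\}.
\end{equation}
\end{Lemma}

\begin{Proof}
Let $\varphi=p/\|p\|^{1/2}$, with $\varphi=0$ at $e=0$, so that $p=\|\varphi\|\varphi$. Put
\[
\sigma=v+\varphi,\qquad\beta=1+\|e\|^2,\qquad\omega=\max\{\|v\|,\|\varphi\|\}.
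\]
Young's inequality gives $|v^Tp|\le\|v\|\|\varphi\|^2\le\frac3{16}\|v\|^3+\frac89\|\varphi\|^3$. Consequently
\begin{equation}\label{Vomega}
\omega^3/9\le V\le7\omega^3/3,
\end{equation}
and $V$ is positive definite and proper. The Jacobian of $p$ is $P=\beta I+2ee^T$, and $\beta I\le P\le3\beta I$. The gradients $\nabla_vV=\zeta$ and $\nabla_eV=P(v+\frac32\varphi)$ are continuous. From $\|\varphi\|^2=\beta\|e\|$ we obtain
\begin{equation}\label{beta}
\|\varphi\|^{4/3}\le\beta\le1+\|\varphi\|^{4/3}.
\end{equation}
Hence $\|\nabla V\|\le2\omega^2+\frac{15}2(\omega+\omega^{7/3})$, which is at most $k_0(1+V)$ by \eqref{Vomega}.

Next, using $2|\sigma^TP\varphi|\le\sigma^TP\sigma+\varphi^TP\varphi$,
\[
v^T\nabla_eV=(\sigma-\varphi)^TP(\sigma+\tfrac12\varphi)\le\tfrac54\sigma^TP\sigma-\tfrac14\varphi^TP\varphi\le\tfrac{15}4\beta\|\sigma\|^2-\tfrac14\beta\|\varphi\|^2.
\]
Expanding both sides verifies the identity
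\[
\zeta^T\sigma=\tfrac12(\|v\|+\|\varphi\|)\big(\|\sigma\|^2+(\|v\|-\|\varphi\|)^2\big),
\]
which implies $\|\zeta\|\ge\frac12\|\sigma\|^2$. Since $K=8(\beta+\|v\|^2)$, the left-hand side of \eqref{decay} is at most $-W$, where
\[
W=\tfrac14\beta\big(\|\sigma\|^2+\|\varphi\|^2\big)+4\|v\|^2\|\sigma\|^2.
\]
As $\|\sigma\|^2+\|\varphi\|^2\ge\omega^2/2$, we have $W\ge\beta\omega^2/8\ge\omega^2/8$.

We also have $W\ge\omega^{10/3}/21$. For $\omega\le1$ this follows from the last bound. If $\|\varphi\|\ge\omega/2$, it follows from $W\ge\beta\omega^2/8$, \eqref{beta} and $8\cdot2^{4/3}<21$. In the remaining case $\|v\|=\omega>1$ and $\|\sigma\|\ge\omega/2$, so $W\ge\omega^4$. Finally, \eqref{Vomega}, $8(7/3)^{2/3}<15$ and $21(7/3)^{10/9}<55$ give $W\ge\Omega(V)$.
\end{Proof}

\begin{Lemma}\label{track}
Under \eqref{bounds}, on any network, every maximal solution of \eqref{plant}, \eqref{leader}, \eqref{obs}, \eqref{law} is defined on $[t_0,\infty)$. If $\Theta_i=\Theta_0$ and $\eta_i=\eta_0$ on $[t'',\infty)$, then $V(\bar q_i,\bar v_i)$ is nonincreasing there, and $x_i(t)=0$ for $t\ge t''+540/\gamma$.
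\end{Lemma}

\begin{Proof}
By Lemma~\ref{observer}, the signals
\[
\nu_{1i}=E_iS_i\eta_i-\frac d{dt}(E_i\eta_i),\qquad\nu_{2i}=\frac1\gamma\Big(E_iS_i^2\eta_i-\frac d{dt}(E_iS_i\eta_i)\Big)
\]
are essentially bounded on bounded intervals. We have
\[
\dot{\bar q}_i=\gamma\bar v_i+\nu_{1i},\qquad\dot{\bar v}_i=(\ddot q_i-E_iS_i^2\eta_i)/\gamma+\nu_{2i}.
\]
By \eqref{bounds} and \eqref{law}, $\zeta_i^TM_i^{-1}\tau_i\le-\rho_i\|\zeta_i\|/k_{\overline m}$, also when $\zeta_i=0$. The choice of $\rho_i$ then gives
\begin{equation}\label{dominate}
\zeta_i^T(\ddot q_i-E_iS_i^2\eta_i)\le-\gamma^2K(\bar q_i,\bar v_i)\|\zeta_i\|.
\end{equation}
By Lemma~\ref{lyap}, $V_i=V(\bar q_i,\bar v_i)$ satisfies
\[
\dot V_i\le-\gamma\Omega(V_i)+k_0(1+V_i)(\|\nu_{1i}\|+\|\nu_{2i}\|).
\]
Thus $V_i$, and with it $q_i$ and $\dot q_i$, is bounded on bounded intervals, and the solution is complete.

On $[t'',\infty)$ we have $\nu_{1i}=\nu_{2i}=0$, $\bar q_i=q_i-q_0$ and $\gamma\bar v_i=\dot q_i-\dot q_0$. So $V_i$ is nonincreasing, and while it is positive,
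\[
\frac d{dt}V_i^{-1/9}\ge\frac\gamma{495},\qquad\frac d{dt}V_i^{1/3}\le-\frac\gamma{45}.
\]
Hence $V_i\le1$ after a time $495/\gamma$, and $V_i=0$ after a further time $45/\gamma$.
\end{Proof}

We can now prove the main result.

\begin{Theorem}\label{main}
Let the followers \eqref{plant} satisfy \eqref{bounds}, let the leader \eqref{leader} be arbitrary, and apply \eqref{obs}, \eqref{law} with any $c,\gamma>0$.

(i) On any network and from any initial state, if $\delta>0$ and there is one $\delta$-journey to follower $i$ in $[t_0+T_a(\delta),t'']$, then $x_i(t)=0$ for all $t\ge t''+540/\gamma$.

(ii) Under Assumption~\ref{ujc}, the fixed-time synchronization problem is solved with
\begin{equation}\label{Tstar}
T^*=D_\delta+\frac4c+\frac N{c^2\delta}+\frac{540}\gamma
\end{equation}
for every $\delta>0$ with $D_\delta<\infty$. For the constants $T,\delta$ of the assumption, $D_\delta\le NT$.
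\end{Theorem}

\begin{Proof}
Part (i) follows from Lemmas~\ref{observer} and~\ref{track}. Lemma~\ref{graph}(i), Remark~\ref{T1} and Lemma~\ref{track} give (P1) with \eqref{Tstar}. It remains to prove (P2).

Let $\|\eta_0(t_0)\|\le\varrho$ and $J=[t_0,t_0+T_1^*]$. The constants $k_1,k_2,k_3$ below may depend on $\varrho$ and $T_1^*$, but not on $t_0$ or the initial ages. By Lemma~\ref{observer}(i), if $\|x(t_0)\|\le1$, then $\bar\Theta+\bar\eta\le\epsilon_1:=k_1\|x(t_0)\|$ on $J$. After $J$ these errors vanish. Take $x(t_0)$ so small that $\epsilon_1\le1$.

Let $\zeta_i^\circ,\rho_i^\circ,V_i^\circ$ be obtained from $\zeta_i,\rho_i,V_i$ by replacing $(\eta_i,\Theta_i)$ with $(\eta_0,\Theta_0)$. In particular, $V_i^\circ=V(q_i-q_0,(\dot q_i-\dot q_0)/\gamma)$. As long as $t\in J$ and $V_i^\circ\le1$, the variables $q_i-q_0$, $\dot q_i$, $\eta_0$, $\eta_i$, $\Theta_i$ stay in a fixed compact set. Both $\zeta_i$ and $\rho_i$ are locally Lipschitz functions of these variables, so $\|\zeta_i-\zeta_i^\circ\|+|\rho_i-\rho_i^\circ|\le k_2\epsilon_1$. Therefore
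\[
(\zeta_i^\circ)^TM_i^{-1}\tau_i\le-\frac{\rho_i\|\zeta_i\|}{k_{\overline m}}+\frac{\rho_i\|\zeta_i-\zeta_i^\circ\|}{k_{\underline m}}\le-\frac{\rho_i^\circ\|\zeta_i^\circ\|}{k_{\overline m}}+k_3\epsilon_1.
\]
Thus \eqref{dominate} holds for the true errors with the extra term $k_3\epsilon_1$, and \eqref{decay} gives $\dot V_i^\circ\le k_3\epsilon_1/\gamma$. After $J$, $V_i^\circ=V_i$ is nonincreasing. It follows that
\[
V_i^\circ(t)\le V_i^\circ(t_0)+k_3\epsilon_1T_1^*/\gamma,\qquad t\ge t_0,
\]
provided the right-hand side is less than $1$. That side tends to zero with $x(t_0)$. Since $V$ is positive definite and proper, (P2) follows.
\end{Proof}

Part (i) says that a single journey synchronizes a follower for good, even if other followers are never reached and keep sending it wrong estimates. On switching networks, neither the hypothesis of part (ii) nor the limiting value of its settling time can be improved.

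\begin{Theorem}\label{optimal}
Consider \eqref{plant}--\eqref{leader} with $E\ne0$ on a switching network with parameters $h,\underline a$.

(i) Every law \eqref{class} with property (P1) has $T^*\ge D_0$, even if it is designed with full knowledge of the plants, the network, $S$ and $E$.

(ii) If $D_0<\infty$ and $c\ge N/(h\sqrt{\underline a})$, then \eqref{obs}, \eqref{law} solves the problem with
\begin{equation}\label{near}
T^*=D_0+\frac1c\Big(4+\frac{3N}{\sqrt{\underline a}}\Big)+\frac{540}\gamma.
\end{equation}
Consequently, the problem is solvable if and only if Assumption~\ref{ujc} holds, and the infimum of the achievable settling times is then $D_0$.
\end{Theorem}

\begin{Proof}
(i) Suppose that $T^*<T<D_0$. Then there are $t_0$ and a follower $i$ with no $0$-journey in $[t_0,t_0+T]$. Choose $t_0=u_0<\dots<u_\ell=t_0+T$ so that the weights are constant on each $(u_{k-1},u_k)$. Let $U_k$ be the set of followers with no $0$-journey in $[t_0,u_k]$. Then $U_1\supseteq\dots\supseteq U_\ell\ni i$.

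On $(u_{k-1},u_k)$ no edge enters $U_k$ from outside. Indeed, a node outside $U_k$ is either the leader or the end of a $0$-journey in $[t_0,u_k]$. The last integral of such a journey is positive, so the journey can be ended before $u_k$. An edge into $U_k$ would then extend it to a member of $U_k$.

Take a solution with $\eta_0\equiv0$. By (P1), it has $q_i(t_0+T)=0$. Since $E\ne0$, there is another leader motion $\eta_0'$ with $E\eta_0'(t_0+T)\ne0$. We construct a solution for $\eta_0'$ from the same initial follower states, one interval at a time. On $[u_{k-1},u_k]$ let the followers in $U_k$ keep their former trajectories. This is consistent because they hear only one another and the sets $U_k$ decrease. Solve the inclusions of the other followers with these trajectories as inputs. The result is a solution of the closed loop, so by (P1) it cannot escape and extends to $u_k$. The solution thus constructed has $q_i(t_0+T)=0\ne E\eta_0'(t_0+T)$, contradicting (P1).

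(ii) The choice $\delta=\sqrt{\underline a}/c$ satisfies $\delta\le\underline ah/N$. By Lemma~\ref{graph}, Assumption~\ref{ujc} holds and $D_\delta\le D_0+2N/(c\sqrt{\underline a})$. Substitution in \eqref{Tstar} gives \eqref{near}.

If the problem is solvable, then $D_0<\infty$ by (i), and Assumption~\ref{ujc} holds by Lemma~\ref{graph}. The converse is Theorem~\ref{main}. Letting $c,\gamma\to\infty$ in \eqref{near} identifies the infimum.
\end{Proof}

\begin{Remark}
On the static digraphs of \cite{dong2022}, \eqref{near} holds with $D_0=0$ for all $c,\gamma>0$. No gain threshold is involved, and the bound does not depend on $S$. In general, information about the network is needed only to evaluate the deadline. The numerical constants have not been optimized.
\end{Remark}

\section{An Example}

Take two manipulators satisfying \eqref{bounds} and the periodic network \eqref{cycle}, with unit weights and phases of length $1$. Only one edge is present at a time, so the graph never has a spanning tree. All the quantities below can be found by hand.

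Starting from $t\in[0,1)$, follower 1 is reached at once and follower 2 just after time $2$. Starting from $t\in[1,2)$, follower 2 is reached just after time $2$ and follower 1 just after time $4$. The other half of the period is symmetric, so $D_0=3$. By Theorem~\ref{optimal}, for every $S$, every $E\ne0$ and every $c\ge2$, the law \eqref{obs}, \eqref{law} synchronizes both manipulators within
\[
T^*=3+10/c+540/\gamma,
\]
and no law \eqref{class} can guarantee a time below $3$.

For comparison, the observer of \cite{dong2022}, which was designed for static graphs, is
\[
\dot\eta_i=S\eta_i-c_1y_i-c_2\sig^a(y_i)-c_3\sig^b(y_i),\qquad y_i=\sum_{j=0}^Na_{ij}(\eta_i-\eta_j),
\]
with $0<a<1<b$ and positive gains. Let $n=1$, $S=0$, $\eta_0=0$ and $(\eta_1(0),\eta_2(0))=(0,\epsilon)$, where $\epsilon>0$ and $\epsilon^{1-a}\le c_2(1-a)$. In each phase the sender is at rest, and the receiver removes a difference of size $\epsilon$ within unit time. At $t=1,2,3,4,5$ the pair $(\eta_1,\eta_2)$ therefore equals
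\[
(0,\epsilon),\quad(\epsilon,\epsilon),\quad(\epsilon,0),\quad(\epsilon,\epsilon),\quad(0,\epsilon),
\]
and the motion repeats forever. Whatever its gains, that observer does not converge on this network, even asymptotically.

\section{Conclusion}

Adding an age variable to the distributed observer extends fixed-time synchronization of Euler-Lagrange agents with known model bounds from static digraphs to all uniformly jointly connected ones, for any linear leader and with a design that does not depend on the network. On switching networks, for a nonzero output matrix, the connectivity condition is necessary and the flooding time is the infimum of the settling times that are uniform in the initial instant. Our analysis assumes that messages arrive individually, without noise or delay. We do not know whether the same conclusions hold when each agent receives only a weighted sum of messages whose dimension is independent of $N$.

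\end{document}
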